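# On optimal estimation of the singular surface of discretely sampled cyclic long-memory Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter-type estimators of cyclic long-memory parameters were developed for processes on the line by Alomari et al. (2020) and Ayache et al. (2022, 2024), who left the spatial case open. In dimension $d\ge2$ the pole becomes a surface. This paper studies a stationary Gaussian field, sampled on a fixed lattice in a convex window $TK$, whose spectral density has a power singularity on an unknown star-shaped surface inside the Nyquist cube. The memory parameter is unknown, the surface has Hölder smoothness $\beta>1$, and the nuisance functions have smoothness $\gamma>0$. It is proved that the minimax rate for the surface in the uniform norm is $(T^{-d-1}\log T)^{\beta/(2\beta+d-1)}+T^{-1-\gamma}$. For an isotropic singularity with $\gamma\ge1$ and $\gamma>(d-1)/2$, an efficient asymptotically normal estimator of the radius is constructed. Its rate is $T^{-(d+1)/2}$, and the Fisher information is an explicit multiple of a Riesz energy of $K$. Continuous observation of the window improves neither result.

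## 1. Introduction

A singularity of the spectral density at a non-zero frequency describes a persistent cycle, whose period often has to be found from the data. A spatial field has such a frequency in every direction. Its spectral density is singular on a sphere if the field is isotropic, and on a more general surface otherwise.

For time series of length $T$, Giraitis, Hidalgo and Robinson [6] estimated the pole of a parametric spectral density at the rate $1/T$. Semiparametric estimators were studied in [8, 9]. The papers [1, 2] estimated the pole and the memory parameter together from filter transforms of a continuous record. Ayache, Kravchenko and Olenko [3] showed that this method keeps its rates under discrete sampling with a vanishing step, and proposed the spatial case for further study. These three papers do not consider optimality.

Less is known about fields. Isotropic fields with singular spheres were studied in [11, 14], where limit theorems for their functionals were obtained. The minimum contrast estimators of [5] for Gegenbauer fields require the singular frequencies to be known. We are not aware of published rates for an unknown singular sphere or curved surface.

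This paper determines how accurately the surface can be recovered, and whether sampling costs anything. We consider Gaussian fields in a convex window $TK\subset\mathbb R^d$, $d\ge2$, with a singularity of order $2\alpha$ on a surface $\{s(\theta)\theta:|\theta|=1\}$ inside the Nyquist cube. If $s$ has known smoothness $\beta>1$ and the nuisance functions have known smoothness $\gamma>0$, the minimax rate for $s$ in the uniform norm is

$$\varepsilon_T=\Big(\frac{\log T}{T^{d+1}}\Big)^{\beta/(2\beta+d-1)}+T^{-1-\gamma}.\tag{1}$$

This is polynomially smaller than the Fourier resolution $1/T$. For $\gamma\ge1$ we also prove local asymptotic normality under deformations of the surface and compute the Fisher information. For the radius $s_0$ of a sphere it is asymptotic to $T^{d+1}\mathcal I_0$, where

$$\mathcal I_0=\frac{\alpha^2}{1-2\alpha}\Big(\frac{s_0}{2\pi}\Big)^{d-1}\int_K\int_K\frac{dx\,dx'}{|x-x'|^{d-1}}.\tag{2}$$

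For an isotropic singularity and $\gamma>(d-1)/2$, the variance $1/\mathcal I_0$ is attained without knowledge of $\alpha$ or of the nuisance functions. All estimators use a lattice with a fixed step, while all lower bounds allow a continuous record.

The proofs rest on the following picture. Near a point of the surface, the field behaves like a family of independent one-dimensional processes, one on each chord of the window parallel to the normal. A chord of length $\ell$ carries the information $\alpha^2\ell^2/(1-2\alpha)$. To make this precise, we bound the information from below by quadratic statistics, and from above by extending covariance perturbations beyond the window. The two bounds meet.

Several tools are borrowed. The plane-wave decomposition is that of the turning bands method [13]. Our lag windows are a directional version of flat-top windows [15]. Bias is removed by Richardson extrapolation, which was used for memory parameters in [7]. The one-dimensional calculation uses an identity of Pólya and Szegő [16].

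Section 2 describes the model. Section 3 constructs the estimator of the surface. Section 4 computes the Fisher information, and Section 5 attains it for spheres. Section 6 proves the lower bounds and states the main result. Section 7 lists open questions.

## 2. Definitions and assumptions

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge2$, with surface measure $d\theta$. The norm of $C^\beta$ controls the derivatives of order less than $\beta$ and the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. For functions and kernels we write

$$\widehat g(\lambda)=\int e^{-it\cdot\lambda}g(t)\,dt,\qquad \widehat Q(\lambda,\mu)=\iint e^{-it\cdot\lambda+it'\cdot\mu}Q(t,t')\,dt\,dt'.$$

The superscript $\#$ denotes summation over translates by $2\pi\mathbb Z^d$ in each frequency variable. Constants $C,c$ do not depend on $T$ or on the spectral density, and $T$ is large.

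Fix $\beta>1$, $\gamma>0$ and a sufficiently large $M$. Put $\kappa=\min(\gamma,\beta-1)$ and $n=\lceil\gamma\rceil+1$. Let $X(t)$, $t\in\mathbb R^d$, be a real zero-mean stationary Gaussian field with covariance $B(t)=\int e^{it\cdot\lambda}f(\lambda)\,d\lambda$.

**Assumption 1.** For $r>0$ and $\theta\in\mathbb S$,

$$f(r\theta)=\frac{h(\theta,r-s(\theta))}{|r-s(\theta)|^{2\alpha}}+b(r\theta),\qquad \frac1M\le\alpha\le\frac12-\frac1M,$$

where

1. $s:\mathbb S\to[1,2]$ is even and $\|s\|_{C^\beta}\le M$;
2. $h(\theta,u)\ge0$ is even in $\theta$, vanishes for $|u|\ge1/2$, and satisfies $h(\theta,0)\ge1/M$, $\|h(\theta,\cdot)\|_{C^\gamma}\le M$ and $\|h(\cdot,u)\|_{C^\kappa}\le M$;
3. $b$ is even, $b(\lambda)\ge M^{-1}(1+|\lambda|)^{-M}$ and $\|b^\#\|_{C^\gamma}\le M$.

We denote this class by $\mathcal F$. The isotropic subclass $\mathcal F_0$ consists of those $f$ for which $s\equiv s_0$ and $h$ does not depend on $\theta$.

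**Assumption 2.** The set $K$ is compact and convex, with non-empty interior. The field is observed on a set $D_T$ with $TK\cap\mathbb Z^d\subset D_T\subset TK$.

**Remark 1.** The numbers $1$, $2$ and $1/2$ keep the singular part away from the origin and inside $[-\pi,\pi]^d$. For large $M$, an example in $\mathcal F_0$ is $(1+|\lambda|^2)^{-d}\,\big||\lambda|^2-s_0^2\big|^{-2\alpha}$, a spatial counterpart of the densities in [1, 3]. We need no normalization or flatness at the origin.

Put $\xi_\theta=s(\theta)\theta$ and $\Gamma=\{\xi_\theta:\theta\in\mathbb S\}$. The vector $N(\theta)=\theta-\nabla s(\theta)/s(\theta)$ is normal to $\Gamma$ at $\xi_\theta$, and $N(\theta)\cdot\theta=1$. The distance $\delta(\lambda)$ from $\lambda=r\theta$ to $\Gamma$ is comparable to $|r-s(\theta)|$. Assumption 1 and polar coordinates give

$$\sup_\xi\int_{|\lambda-\xi|\le1/T}f^\#(\lambda)\,d\lambda\le CT^{2\alpha-d},\qquad \frac1{f(\lambda)}\le C\delta(\lambda)^{2\alpha}(1+\delta(\lambda))^M.\tag{3}$$

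**Definition 1.** A *filter* is a family $q=(q_\theta)_{\theta\in\mathbb S}$ of smooth complex functions on $\mathbb R^d\times\mathbb R^d$ with a common compact support, all of whose derivatives in $(x,x')$ are continuous in $(\theta,x,x')$. It is *admissible* if this support lies in the interior of $K\times K$. In that case we set

$$Y_q(\theta,r)=(2\pi T)^{-d}\sum_{t,t'\in\mathbb Z^d}q_\theta(t/T,t'/T)\,e^{ir\theta\cdot(t-t')}X(t)X(t').$$

For $q_\theta(x,x')=\psi(x)\overline{\psi(x')}$, this is the squared modulus of a modulated filter transform.

**Definition 2.** An admissible filter is *flat at scale* $k\ge1$, with *profiles* $w_\theta\in C_c^\infty(\mathbb R\setminus\{0\})$, if

$$\int q_\theta(x+z,x)\,dx=\omega_\theta(kz),$$

where $\omega_\theta(z)=w_\theta(\theta\cdot z)$ on an open set containing the lines $\mathbb R(\theta-\nabla s(\theta)/r)$, $r\ge1/2$.

## 3. First Discrete Statistics

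This section estimates $s$ by fitting polynomial patches to the ridge of $Y_q$. The first lemma shows that a flat filter smooths $f$, to high order, only along rays.

Let $\rho(z)=c_\alpha|z|^{2\alpha-1}$, $c_\alpha>0$, be the Fourier transform of $|v|^{-2\alpha}$. Put $h_j(\theta)=\partial_u^jh(\theta,0)/j!$. For a profile $w=w_\theta$, put $W=\widehat w/(2\pi)$ and

$$\Phi_j(a)=\int v^j|v|^{-2\alpha}W(v-a)\,dv,\qquad\text{so that}\qquad\Phi_0(a)=\frac1{2\pi}\int e^{iaz}w(z)\rho(z)\,dz.$$

**Lemma 1.** *Let $q$ be flat at scale $k$. Put $\tau=k/T$ and $a=(r-s(\theta))/\tau$. Uniformly in $\theta$ and $r\in[1/2,5/2]$,*

$$\tau^{2\alpha}\,\mathbb EY_q(\theta,r)=h_0(\theta)\Phi_0(a)+o(1).\tag{4}$$

*For bounded $a$,*

$$\tau^{2\alpha}\,\mathbb EY_q(\theta,r)=\sum_{0\le j<\gamma}h_j(\theta)\tau^j\Phi_j(a)+O(\tau^\kappa).\tag{5}$$

*Expansion (5) may be differentiated in $a$, with a remainder of the same order.*

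*Proof.* Put $\Omega=(2\pi)^{-d}\widehat\omega_\theta$. Poisson summation, first for a fixed lag and then over the lags, gives

$$\mathbb EY_q(\theta,r)=\int\tau^{-d}\Omega\big((\lambda-r\theta)/\tau\big)f^\#(\lambda)\,d\lambda+O(T^{-\infty}).$$

All moments of $\Omega$ vanish, since $\omega_\theta=0$ near the origin. Hence $b^\#$ contributes $O(\tau^\gamma)$. The non-zero translates of the singular part contribute $O(T^{-\infty})$. The singular part itself contributes $\int|u|^{-2\alpha}S(u)\,du$, where

$$S(u)=\int_{\mathbb S}\tau^{-d}\Omega\Big(\frac{(s(\vartheta)+u)\vartheta-r\theta}{\tau}\Big)(s(\vartheta)+u)^{d-1}h(\vartheta,u)\,d\vartheta.$$

Fix $|u|\le1/2$. For $\vartheta$ near $\theta$, the surface $\{(s(\vartheta)+u)\vartheta\}$ is a graph $\{y+G(y)\theta:y\in\theta^\perp,\ |y|\le c\}$, with

$$\|G\|_{C^\beta}\le C,\qquad g:=\nabla G(0)=\frac{\nabla s(\theta)}{s(\theta)+u}.$$

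In the coordinate $y$, the measure in $S(u)$ has a density $A$ with $\|A\|_{C^\kappa}\le C$ and $A(0)=h(\theta,u)$. Put $v=u/\tau-a$ and $e(y)=(G(\tau y)-G(0))/\tau-g\cdot y$. Then

$$\tau S(u)=\int_{|y|\le c/\tau}\Omega\big(y+(v+g\cdot y+e(y))\theta\big)A(\tau y)\,dy+O(T^{-\infty}).$$

The integral of $e^{i(z'\cdot y+zv)}\Omega(y+(v+g\cdot y)\theta)$ over $(y,v)$ is $\omega_\theta(z'+z(\theta-g))$. By flatness this equals $w(z)$ for small $z'\in\theta^\perp$. Therefore, for all $v$ and all multi-indices $m$,

$$\int_{\theta^\perp}y^m\,\Omega\big(y+(v+g\cdot y)\theta\big)\,dy=W(v)\mathbf 1_{\{m=0\}}.\tag{6}$$

We have $|e(y)|\le C|y|$ and $e(y)=\sum_{2\le j<\beta}\tau^{j-1}P_j(y)+O(\tau^{\beta-1}|y|^\beta)$, where $P_j$ is a homogeneous polynomial of degree $j$. Expand $\Omega$ in powers of $e(y)$, and insert this formula and the Taylor expansion of $A(\tau y)$. Every polynomial term except the leading one contains a factor $y^m$ with $m\ne0$. It integrates to zero by (6) and its derivatives in $v$. The remainders are at most $C_\ell\tau^\kappa(1+|y|+|v|)^{-\ell}$ for every $\ell$. Thus

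$$\tau S(u)=h(\theta,u)W(v)+O\big(\tau^\kappa(1+|v|)^{-2}\big).$$

Integration in $u$ yields

$$\tau^{2\alpha}\,\mathbb EY_q(\theta,r)=\int h(\theta,\tau v)|v|^{-2\alpha}W(v-a)\,dv+O(\tau^\kappa).$$

The bound $|h(\theta,u)-h_0(\theta)|\le C|u|^{\min(\gamma,2\alpha)}$ gives (4), and Taylor's formula gives (5). Finally, $\tau\partial_rY_q$ is the statistic of the flat filter $ik\,\theta\cdot(x-x')\,q_\theta$, whose profile is $izw(z)$. This proves the last claim. ∎

**Lemma 2.** *Let $r:\mathbb S\to[1/2,5/2]$ be measurable, put $\phi_\theta(\lambda)=T^{d/2}(1+T|\lambda-r(\theta)\theta|)^{-2d-M-2}$, and suppose that*

$$|\mathcal K(\lambda,\mu)|\le\int_{\mathbb S}|m(\theta)|\phi_\theta(\lambda)\phi_\theta(\mu)\,d\theta.$$

*Then the integral operator with kernel $\mathcal K$ in $L^2(f^\#)$ satisfies*

$$\|\mathcal K\|\le CT^{2\alpha+1-d}\|m\|_\infty,\qquad\|\mathcal K\|_{HS}^2\le CT^{4\alpha+1-d}\|m\|_2^2.$$

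*If $r=s$, the same bounds hold in $L^2(1/f)$, with $-\alpha$ in place of $\alpha$.*

*Proof.* We have $|r(\theta)\theta-r(\vartheta)\vartheta|\ge|\theta-\vartheta|/2$. So (3) gives, in the two cases,

$$\langle\phi_\theta,\phi_\vartheta\rangle\le CT^{\pm2\alpha}(1+T|\theta-\vartheta|)^{-d}.$$

By Schur's test, the Gram operator on $L^2(\mathbb S)$ has norm at most $CT^{\pm2\alpha+1-d}$. This proves the first bound. The squared Hilbert–Schmidt norm of the majorant is $\iint|m(\theta)m(\vartheta)|\langle\phi_\theta,\phi_\vartheta\rangle^2d\theta\,d\vartheta$, which gives the second. ∎

**Lemma 3.** *Let $q$ be admissible, let $r$ be as in Lemma 2, and suppose that $U=\int m(\theta)Y_q(\theta,r(\theta))\,d\theta$ is real. Then $U-\mathbb EU=\sum\mu_j(\zeta_j^2-1)$, where the $\zeta_j$ are independent standard normal variables and*

$$\max|\mu_j|\le CT^{2\alpha+1-d}\|m\|_\infty,\qquad\sum\mu_j^2\le CT^{4\alpha+1-d}\|m\|_2^2.$$

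*Proof.* Write $U=\sum Q(t,t')X(t)X(t')$, and let $\Sigma$ be the covariance matrix of the lattice sample. The $\mu_j$ are the eigenvalues of the real symmetric part of $\Sigma^{1/2}Q\Sigma^{1/2}$. The matrix $\Sigma^{1/2}Q\Sigma^{1/2}$ has the same operator and Hilbert–Schmidt norms as the kernel $\sum Q(t,t')e^{-it\cdot\lambda+it'\cdot\mu}$ in $L^2([-\pi,\pi]^d,f^\#)$. By Poisson summation, this kernel satisfies the hypothesis of Lemma 2 on the cube, up to a constant. ∎

We now define the estimators. Fix a real $\chi_0\in C_c^\infty(\operatorname{int}K)$ with integral one. Fix an even smooth cutoff $\chi_1$, equal to one for $|z|\le\nu$ and to zero for $|z|\ge2\nu$. Fix an even smooth $w\ge0$, $w\not\equiv0$, with support in $0<|z|<\nu/(2M+2)$. For small $\nu$, the filter

$$q^k_\theta(x,x')=\chi_0\Big(\frac{x+x'}2\Big)\chi_1\big(k(x-x')\big)\,w\big(k\theta\cdot(x-x')\big)$$

is admissible. It is flat at scale $k$, with profile $w$, for every $f\in\mathcal F$.

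Put $\eta=(T^{-d-1}\log T)^{1/(2\beta+d-1)}$. For $\theta$ in a $T^{-d}$-net of $\mathbb S$ and $x\in\theta^\perp$, $|x|\le1$, put $\theta_x=\eta x+(1-\eta^2|x|^2)^{1/2}\theta$. Let $\widehat P_k$ maximize

$$\Lambda_k(P)=\int_{|x|\le1}Y_{q^k}(\theta_x,P(x))\,dx$$

over the polynomials of degree less than $\beta$ that map the unit ball into $[1/2,5/2]$. Let $\widehat\Lambda_k$ be the maximum.

**Definition 3.** At the points of the net, put

$$\widehat s(\theta)=\sum_{k=1}^n(-1)^{k-1}\binom nk\widehat P_k(0),$$

and extend $\widehat s$ to $\mathbb S$ by taking a nearest point of the net. At one fixed point of the net, put

$$\widehat\alpha=-\frac12\,\frac{\sum_{k=0}^n(-1)^k\binom nk\log|\widehat\Lambda_{k+1}|}{\sum_{k=0}^n(-1)^k\binom nk\log(k+1)},$$

truncated to $[1/M,1/2-1/M]$. The denominator is non-zero because the $n$th derivative of the logarithm has constant sign.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-CT^{-2}$,*

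$$\|\widehat s-s\|_\infty\le C\varepsilon_T,\qquad|\widehat\alpha-\alpha|\le CT\varepsilon_T.$$

*In particular, both estimators are strongly consistent as $T\to\infty$ through the integers.*

*Proof.* Since $\beta>1$, we have $T\eta\to\infty$ and $T\varepsilon_T\to0$. Also $(T\eta)^{1-d}\log T=(T\eta^\beta)^2$. Let $k\le n+1$ and $\tau=k/T$.

Bernstein's inequality shows that $|\sum\mu_j(\zeta_j^2-1)|\le C(\|\mu\|_2\sqrt x+\|\mu\|_\infty x)$ with probability at least $1-2e^{-x}$. Apply it with $x=C\log T$, using Lemma 3 with $|m|\le C\eta^{1-d}$ supported in a cap of radius $C\eta$. This gives

$$\tau^{2\alpha}|\Lambda_k-\mathbb E\Lambda_k|+\tau^{1+2\alpha}|\nabla(\Lambda_k-\mathbb E\Lambda_k)|\le CT\eta^\beta,\tag{7}$$

where the gradient is taken in the coefficients of $P$.

On the event that $X(t)^2\le T$ at all lattice points of $TK$, the left side of (7) has a Lipschitz constant in $P$ that is polynomial in $T$. A union bound over a net of polynomial size therefore gives (7) for all $P$, $k$ and $\theta$, with probability at least $1-CT^{-2}$. We work on this event.

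Let $P_0$ be the Taylor polynomial of $x\mapsto s(\theta_x)$, so that $|s(\theta_x)-P_0(x)|\le C\eta^\beta$. Write $P=P_0+\tau a$, where $a$ is a polynomial. By (4) and (7), uniformly in $P$,

$$\tau^{2\alpha}\Lambda_k(P)=\int h_0(\theta_x)\Phi_0(a(x))\,dx+o(1).$$

Since $w$ is even and non-negative, $\Phi_0(0)-\Phi_0(v)\ge c\min(1,v^2)$. Hence the maximizer $\widehat a_k$ tends to zero in measure. Its degree is bounded, so its coefficients tend to zero, uniformly. In particular, it is an interior maximizer.

For bounded $a$, (5) and (7) show that $\tau^{2\alpha}\Lambda_k$ and its gradient in $a$ are within $CT\varepsilon_T$ of

$$F(a,\tau)=\sum_{0\le j<\gamma}\tau^j\int h_j(\theta_x)\Phi_j(a(x))\,dx$$

and its gradient. The function $F$ does not depend on $k$. Near the origin, its derivatives of each order are uniformly bounded. Moreover, $\nabla_aF(0,0)=0$ and $\nabla_a^2F(0,0)$ is uniformly negative definite.

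The implicit function theorem gives a curve of critical points $a^*_\tau$, with $a^*_0=0$ and uniformly bounded derivatives in $\tau$. It also gives $\widehat a_k=a^*_\tau+O(T\varepsilon_T)$. Thus

$$\widehat P_k(0)=s(\theta)+\tau a^*_\tau(0)+O(\varepsilon_T),\qquad\log\widehat\Lambda_k=-2\alpha\log\tau+\log F(a^*_\tau,\tau)+O(T\varepsilon_T).$$

An $n$th difference with step $1/T$ of a smooth function is $O(T^{-n})$, and $T^{-n}\le\varepsilon_T$. This proves both bounds. The Borel–Cantelli lemma gives the last statement. ∎

## 4. Fisher Information

This section measures how the law of the observations changes when $\Gamma$ moves. We assume throughout it that $\gamma\ge1$, except in Lemmas 5–7, which hold for every $\gamma>0$.

Put $H(\theta,u)=(s(\theta)+u)^{d-1}h(\theta,u)$. For a continuous even function $\Delta$ with $\|\Delta\|_\infty\le1/T$, let $f_\Delta$ be the spectral density of

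$$B_\Delta(t)=\int_{\mathbb S}\int e^{i(s(\theta)+\Delta(\theta)+u)\theta\cdot t}H(\theta,u)|u|^{-2\alpha}du\,d\theta+\int e^{it\cdot\lambda}b(\lambda)\,d\lambda.$$

It has the form in Assumption 1, with $s+\Delta$ and $H/(s+\Delta+u)^{d-1}$ in place of $s$ and $h$.

Let $\mathcal H\subset L^2(f)$ be the closed span of the functions $\mathbf e_t(\lambda)=e^{-it\cdot\lambda}$, $t\in D_T$. For a kernel $R$, define the operator $A[R]$ on $\mathcal H$ by $\langle A[R]\mathbf e_{t'},\mathbf e_t\rangle=R(t,t')$, when it exists. Let $A_\Delta$ correspond to $(B_\Delta-B)(t-t')$.

We use the following standard fact [4, Section 6.4]. Suppose that a change of covariance has a Hilbert–Schmidt operator $A$ with $\|A\|\le1/2$ and eigenvalues $\mu_j$. Then the two laws on $D_T$ are equivalent, and the log-likelihood ratio is

$$\frac12\sum_j\Big(\frac{\mu_j}{1+\mu_j}\zeta_j^2-\log(1+\mu_j)\Big),\tag{8}$$

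with $\zeta_j$ independent and standard normal under $f$. The Kullback–Leibler divergence of the new law from the old one is at most $\|A\|_{HS}^2$.

Upper bounds come from an *extension principle*. Suppose that

$$R(t,t')=\iint e^{it\cdot\lambda-it'\cdot\mu}\mathcal K(\lambda,\mu)\,d\lambda\,d\mu\qquad\text{for }t,t'\in TK.$$

Multiplication by $f$ is an isometry from $L^2(f)$ onto $L^2(1/f)$. It identifies $A[R]$ with a compression of the operator $\mathcal K$ in $L^2(1/f)$. Hence both norms of $A[R]$ are at most those of $\mathcal K$.

To a filter $q$ we attach the kernel $Q_q(t,t')=\int_{\mathbb S}e^{i\xi_\theta\cdot(t-t')}q_\theta(t/T,t'/T)\,d\theta$, for which

$$\widehat Q_q(\lambda,\mu)=T^{2d}\int_{\mathbb S}\widehat q_\theta\big(T(\lambda-\xi_\theta),T(\mu-\xi_\theta)\big)\,d\theta.\tag{9}$$

Put $\dot\rho(z)=iz\rho(z)$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $K$, and an even smooth probability density $\psi$ supported in $[-1,1]$. For $L\ge1$, put $\psi_L=L\psi(L\,\cdot)$ and

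$$g^L_\theta(x,x')=\chi(x)\chi(x')\,(\dot\rho*\psi_L)\big(\theta\cdot(x-x')\big).$$

**Lemma 4.** *We have*

$$\|A_\Delta\|\le CT\|\Delta\|_\infty,\qquad\|A_\Delta\|_{HS}^2\le CT^{d+1}\|\Delta\|_2^2.\tag{10}$$

*If $T\|\Delta\|_\infty\to0$ and $L\ge1$ is fixed, then*

$$\big\|A_\Delta-T^{2\alpha}A[Q_{\Delta H(\cdot,0)g^L}]\big\|_{HS}\le\big(CL^{-1/2}+o(1)\big)T^{(d+1)/2}\|\Delta\|_2,\tag{11}$$

*where $C$ does not depend on $L$.*

*Proof.* Write

$$B_\Delta(t)-B(t)=\int_0^1\int_{\mathbb S}\Delta(\theta)\int\partial_u\big[e^{i(s+v\Delta+u)\theta\cdot t}\big]H(\theta,u)|u|^{-2\alpha}\,du\,d\theta\,dv.$$

Inside the bracket insert $1=\widehat\psi(Tu/L)+(1-\widehat\psi(Tu/L))$. This splits the difference into $R'+R''$.

In $R''$ integrate by parts in $u$. This is allowed because $H$ is Lipschitz in $u$ and $1-\widehat\psi$ vanishes to second order at zero. For each $v$ we obtain $\int e^{it\cdot\mu}\Theta(\mu)\,d\mu$, where, at $\mu=(s+v\Delta+u)\theta$,

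$$|\Theta(\mu)|\le C|\Delta(\theta)|\min(1,T|u|/L)^2\,|u|^{-1-2\alpha}\,\mathbf 1_{\{|u|\le1/2\}}.$$

Multiply the corresponding kernel by $\chi(t/T)$. This is an extension with $\mathcal K(\lambda,\mu)=(T/2\pi)^d\,\widehat\chi(T(\lambda-\mu))\Theta(\mu)$. Since $\delta(\mu)\le|u|+1/T$, (3) gives

$$\frac{|\mathcal K(\lambda,\mu)|}{\sqrt{f(\lambda)f(\mu)}}\le\frac{CT^d}{(1+T|\lambda-\mu|)^{d+1}}\,|\Delta(\theta)|\min\Big(\frac TL,\frac1{|u|}\Big)\mathbf 1_{\{|u|\le1/2\}}.$$

Schur's test and direct integration give $\|A[R'']\|\le CT\|\Delta\|_\infty$ and $\|A[R'']\|^2_{HS}\le CL^{-1}T^{d+1}\|\Delta\|_2^2$.

In $R'$ substitute $u=y/T$. On $TK\times TK$ we get $R'(t-t')=T^{2\alpha}Q_{\Delta g}(t,t')$, where, with $z=\theta\cdot(x-x')$,

$$g_\theta(x,x')=\chi(x)\chi(x')\int_0^1e^{ivT\Delta z}dv\int\partial_y\big[e^{iyz}\widehat\psi(y/L)\big]H(\theta,y/T)|y|^{-2\alpha}dy.$$

For fixed $L$, every derivative of $g_\theta$ is bounded uniformly in $T$ and $\theta$. By (9), Lemma 2 applies in $L^2(1/f)$ with $m=CT^{2\alpha+d}\Delta$. Taking $L=1$ proves (10).

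If $T\|\Delta\|_\infty\to0$, then $g_\theta-H(\theta,0)g_\theta^L$ tends to zero uniformly with all its derivatives. The same bound applied to this difference proves (11). ∎

For $y\in\theta^\perp$, define the chord $J_{\theta,y}=\{a\in\mathbb R:y+aN(\theta)\in K\}$. The restriction of a filter to the line of this chord is

$$q_{\theta,y}(a,a')=q_\theta\big(y+aN(\theta),\,y+a'N(\theta)\big).$$

For kernels on $\mathbb R^2$ and $\sigma\in\{-1,0,1\}$, put

$$\langle g,p\rangle=\iint g\bar p,\qquad[p]_\sigma^2=\iint|\widehat p(v,v')|^2\,|vv'|^{-2\alpha\sigma}dv\,dv'.$$

Since $\rho$ is locally integrable, $[p]_1\le C\|p\|_{L^2}$ for $p$ supported in a fixed bounded set. The next lemma separates the chords.

**Lemma 5.** *For every filter $q$ and $\sigma\in\{-1,0,1\}$, uniformly on $\mathcal F$,*

$$T^{-d-1-4\alpha\sigma}\iint|\widehat Q_q|^2\big(f(\lambda)f(\mu)\big)^\sigma d\lambda\,d\mu\longrightarrow(2\pi)^{3(d-1)}\int_{\mathbb S}\int_{\theta^\perp}s^{1-d}h_0^{2\sigma}\,[q_{\theta,y}]_\sigma^2\,dy\,d\theta.$$

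*For $\sigma=0,1$, the limit is the same if $\widehat Q_q$ and $f$ are periodized and each frequency is integrated over $[-\pi,\pi]^d$.*

*Proof.* By (9), for every $\ell$,

$$|\widehat Q_q(\lambda,\mu)|\le C_\ell T^{d+1}\big(1+T\delta(\lambda)+T\delta(\mu)+T|\lambda-\mu|\big)^{-\ell}.\tag{12}$$

By (3), only pairs close to $\Gamma$ and to each other contribute. Write $\lambda=\xi_\theta+v\theta/T$ and $\mu=\xi_{\theta'}+v'\theta'/T$.

Parametrize a direction $\vartheta$ near $\theta$ by the projection $\zeta$ of $T(\xi_\vartheta-\xi_\theta)$ on $\theta^\perp$. Then $d\vartheta\sim(sT)^{1-d}d\zeta$, and $T(\xi_\vartheta-\xi_\theta)$ tends to the tangent vector $\tilde\zeta=\zeta-(\zeta\cdot N)\theta$. Note that $\tilde\zeta\cdot(y+aN)=\zeta\cdot y$. Let $\zeta'$ be the parameter of $\theta'$. Then (9) and Fourier inversion in $\theta^\perp$ give

$$T^{-d-1}\widehat Q_q(\lambda,\mu)\to s^{1-d}\int\widehat q_\theta(v\theta-\tilde\zeta,\,v'\theta+\tilde\zeta'-\tilde\zeta)\,d\zeta=\Big(\frac{2\pi}s\Big)^{d-1}\int e^{iy\cdot\zeta'}\widehat q_{\theta,y}(v,v')\,dy.$$

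Further, $T^{-2\alpha}f(\lambda)\to h_0(\theta)|v|^{-2\alpha}$, the same holds for $\mu$ with $v'$, and

$$d\lambda\,d\mu\sim s^{d-1}T^{-d-1}d\theta\,dv\,d\zeta'\,dv'.$$

Assumption 1, (3) and (12) provide an integrable majorant. Dominated convergence and Plancherel's identity in $\zeta'$ give the limit.

The argument applies along any sequence of models for which $\alpha$, $s$, $\nabla s$ and $h$ converge uniformly. The Arzelà–Ascoli theorem therefore gives uniformity. On the cube, periodization changes $\widehat Q_q$ by $O(T^{-\infty})$ and $f$ by a bounded function, which does not affect the limit. ∎

For an interval $J$, define

$$\mathcal N(g,J)=\sup\big\{2\operatorname{Re}\langle g,p\rangle-[p]_1^2:\ p\in C_c^\infty((\operatorname{int}J)^2)\big\}.$$

This is also the supremum of $|\langle g,p\rangle|^2$ over such $p$ with $[p]_1\le1$. We identify $\dot\rho$ with the kernel $\dot\rho(a-a')$.

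**Lemma 6.** *For every bounded interval $J$,* $\ \mathcal N(\dot\rho,J)=\alpha^2|J|^2/(1-2\alpha)$.

*Proof.* By translation and scaling we may take $J=[-1,1]$. Let $p_m$ be the orthonormal Gegenbauer polynomials for the weight $\varpi(a)=(1-a^2)^{-\alpha}$. They satisfy

$$ap_m=a_{m+1}p_{m+1}+a_mp_{m-1},\qquad a_m^2=\frac{m(m-2\alpha)}{(2m-2\alpha)^2-1}\quad(m\ge1).$$

The identity of Pólya and Szegő [16] states that, for $|a|<1$,

$$\int_{-1}^1|a-a'|^{2\alpha-1}p_m(a')\varpi(a')\,da'=\frac{\pi\,\Gamma(m+1-2\alpha)}{m!\,\Gamma(1-2\alpha)\sin\pi\alpha}\,p_m(a).$$

Thus $\rho*(\varpi p_m)=\lambda_mp_m$ on $J$, with $\lambda_m>0$ and $\lambda_m/\lambda_{m-1}=(m-2\alpha)/m$.

Put $u_m=\lambda_m^{-1/2}\varpi p_m$. These functions belong to $L^2(J)$ because $\alpha<1/2$, and their span is dense there. The kernels $u_l\otimes u_m$ are orthonormal for $[\cdot]_1$. Both terms in the definition of $\mathcal N$ are continuous in $L^2(J^2)$. Hence

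$$\mathcal N(\dot\rho,J)=\sum_{l,m}|\langle\dot\rho,u_l\otimes u_m\rangle|^2=\sum_{l,m}\frac{(\lambda_l-\lambda_m)^2}{\lambda_l\lambda_m}\Big(\int ap_lp_m\varpi\,da\Big)^2.$$

Only the terms with $|l-m|=1$ are non-zero, and the sum telescopes:

$$\mathcal N(\dot\rho,J)=\sum_{m\ge1}\frac{8\alpha^2}{(2m-1-2\alpha)(2m+1-2\alpha)}=\frac{4\alpha^2}{1-2\alpha}.\qquad∎$$

Put $\iota(\theta,y)=\alpha^2|J_{\theta,y}|^2/(1-2\alpha)$. The next lemma assembles near-optimal kernels on the chords into filters.

**Lemma 7.** *Let $\epsilon>0$.*

*(a) There is an admissible filter $p$ with*

$$\iint\big(\iota-2\operatorname{Re}\langle\dot\rho,p_{\theta,y}\rangle+[p_{\theta,y}]_1^2\big)\,dy\,d\theta<\epsilon.$$

*(b) For every filter $g$ there is a filter $\tilde g$, equal to $g$ on $K\times K$, with*

$$\iint\big((2\pi)^{-4}[\tilde g_{\theta,y}]_{-1}^2-\mathcal N(g_{\theta,y},J_{\theta,y})\big)\,dy\,d\theta<\epsilon.$$

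*Both integrands are non-negative.*

*Proof.* Consider first one line, with chord $J$. By Plancherel's identity and Hilbert space duality,

$$\inf\big\{(2\pi)^{-4}[g+e]_{-1}^2:\ e\in C_c^\infty(\mathbb R^2\setminus J^2)\big\}$$

is the supremum of $|\langle g,p\rangle|^2$ over distributions $p$ supported in $J^2$ with $[p]_1\le1$. If $|J|>0$, contract such a $p$ towards the centre of $J^2$ and mollify it. This approximates $p$ in $[\cdot]_1$ by test functions. Hence the infimum is $\mathcal N(g,J)$. This also holds if $J$ is empty.

Almost every line either misses $K$ or meets its interior. On such a line, test functions in $(\operatorname{int}J)^2$ are restrictions of functions $E\in C_c^\infty((\operatorname{int}K)^2)$. Test functions in $\mathbb R^2\setminus J^2$ are restrictions of functions $E\in C_c^\infty(\mathbb R^{2d}\setminus K^2)$. For $E$ in these two spaces put, respectively,

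$$\mathcal J(\theta,y,E)=[E_{\theta,y}]_1^2-2\operatorname{Re}\langle\dot\rho,E_{\theta,y}\rangle\quad\text{and}\quad\mathcal J(\theta,y,E)=(2\pi)^{-4}[g_{\theta,y}+E_{\theta,y}]_{-1}^2.$$

Each functional is convex in $E$ and continuous in $(\theta,y)$. So $\mathcal J_*=\inf_E\mathcal J$ is upper semicontinuous. It is bounded, and equals $-\iota$ or $\mathcal N(g_{\theta,y},J_{\theta,y})$ almost everywhere. Outside a compact set of lines, $E=0$ gives $\mathcal J=\mathcal J_*=0$.

On a compact neighbourhood of that set, choose a continuous $m>\mathcal J_*$ with $\iint(m-\mathcal J_*)<\epsilon$. Near each line a single $E$ gives $\mathcal J<m$. Take a finite smooth partition of unity $\psi_l(\theta,y)$ subordinate to such neighbourhoods, with corresponding functions $E_l$, using $E=0$ away from the compact set. The filter

$$\sum_l\psi_l\big(\theta,\,x-(\theta\cdot x)N(\theta)\big)E_l(x,x')$$

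restricts on each line to a convex combination of the restrictions of the $E_l$. By convexity, it serves as $p$ in (a) and as $\tilde g-g$ in (b). ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\gamma\ge1$, and let $\varphi$ be an even continuous real function on $\mathbb S$. Let $P_{T,v}$ be the law of the observations under $f_\Delta$, where $\Delta=vT^{-(d+1)/2}\varphi$. Then, under $P_{T,0}$ and for every $v\in\mathbb R$,*

$$\log\frac{dP_{T,v}}{dP_{T,0}}=vZ_T-\frac{v^2}2\mathcal I(\varphi)+o_P(1),\qquad Z_T\xrightarrow{d}N(0,\mathcal I(\varphi)),$$

*where*

$$\mathcal I(\varphi)=\frac{\alpha^2}{2(1-2\alpha)}\int_{\mathbb S}\varphi(\theta)^2\Big(\frac{s(\theta)}{2\pi}\Big)^{d-1}\int_{\theta^\perp}|J_{\theta,y}|^2\,dy\,d\theta.$$

*Proof.* Put $d\mathfrak m=\varphi^2(s/2\pi)^{d-1}dy\,d\theta$, so that $2\mathcal I(\varphi)=\int\iota\,d\mathfrak m$. Take first $v=1$, and write $A=A_\Delta$.

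In (11) we may replace $g^L$ by any filter $\tilde g$ that agrees with it on $K\times K$. The extension principle and Lemma 5 with $\sigma=-1$ give

$$\limsup\|A\|_{HS}\le\Big(\int(2\pi)^{-4}[\tilde g_{\theta,y}]_{-1}^2\,d\mathfrak m\Big)^{1/2}+CL^{-1/2}.$$

Convolving a test kernel with $\psi_L$ in one variable does not increase $[\cdot]_1$, and enlarges its support by at most $1/L$ on each side. So Lemma 6 gives

$$\mathcal N(g^L_{\theta,y},J_{\theta,y})\le\frac{\alpha^2(|J_{\theta,y}|+2/L)^2}{1-2\alpha}\,\mathbf 1_{\{J_{\theta,y}\ne\emptyset\}}.$$

Apply Lemma 7(b) and let $L\to\infty$. We obtain

$$\limsup\|A\|_{HS}^2\le2\mathcal I(\varphi).\tag{13}$$

For the opposite bound, take $p$ from Lemma 7(a). Put $q=(2\pi)^{2-2d}\varphi s^{d-1}h_0^{-1}p$ and

$$G_T=T^{-2\alpha-(d+1)/2}\sum_{t,t'\in\mathbb Z^d}Q_q(t,t')\langle\,\cdot\,,\mathbf e_{t'}\rangle\mathbf e_t.$$

This is an operator on $\mathcal H$, since $q$ is admissible. Lemma 5 with $\sigma=1$ gives $\|G_T\|_{HS}^2\to\int[p_{\theta,y}]_1^2\,d\mathfrak m$.

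The Hilbert–Schmidt product $\langle A[R],G_T\rangle$ equals $T^{-2\alpha-(d+1)/2}\sum R(t,t')\overline{Q_q(t,t')}$. Use (11), Parseval's identity and the polarized form of Lemma 5 with $\sigma=0$, and then let $L\to\infty$. This gives $\langle A,G_T\rangle\to\int\langle\dot\rho,p_{\theta,y}\rangle\,d\mathfrak m$. Therefore

$$\lim\big(\|A\|_{HS}^2-\|A-G_T\|_{HS}^2\big)\ge2\mathcal I(\varphi)-C\epsilon.$$

Together with (13), this shows that $\|A\|_{HS}^2\to2\mathcal I(\varphi)$ and $\limsup\|A-G_T\|_{HS}^2\le C\epsilon$. For general $v$ the same argument applies with $vG_T$. Hence $\|A_\Delta-vA\|_{HS}\to0$.

By (10), $\|A_\Delta\|\to0$. So (8) equals $\frac12\sum\mu_j(\zeta_j^2-1)-\frac14\sum\mu_j^2+o_P(1)$. The first term is linear in $A_\Delta$ and has variance $\frac12\|A_\Delta\|_{HS}^2$. Let $Z_T$ be its value for $v=1$. Lyapunov's theorem completes the proof. ∎

**Remark 2.** The information does not depend on $h$, $b$ or $D_T$. For a sphere, polar coordinates give

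$$\int_{\mathbb S}\int_{\theta^\perp}|J_{\theta,y}|^2dy\,d\theta=2\int_K\int_K|x-x'|^{1-d}dx\,dx'.$$

Hence $\mathcal I(1)$ is the constant $\mathcal I_0$ in (2).

## 5. Second Discrete Statistics

This section turns the filters of Lemma 7(a) into estimating equations for the radius. The extrapolation is arranged to remove the bias at an arbitrarily small cost in variance.

**Theorem 3.** *Let Assumption 2 hold. There is an estimator $\widehat s_0$, based on the lattice sample, such that uniformly on $\mathcal F_0$*

$$\widehat s_0-s_0=O_P\big(T^{-(d+1)/2}+T^{-1-\gamma}\big).$$

*If $\gamma>(d-1)/2$, it can be chosen so that $(\mathcal I_0T^{d+1})^{1/2}(\widehat s_0-s_0)\xrightarrow{d}N(0,1)$ uniformly on $\mathcal F_0$.*

*Proof.* We may take $\beta=\gamma+1$, so that $\kappa=\gamma$. Here $N(\theta)=\theta$. Put

$$\bar\iota=\iint\iota\,dy\,d\theta,\qquad S(q)=\operatorname{Re}\iint\langle\dot\rho,q_{\theta,y}\rangle\,dy\,d\theta,\qquad V(q)=\iint[q_{\theta,y}]_1^2\,dy\,d\theta.$$

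These quantities depend on the model only through $\alpha$, and they do so continuously. By Lemma 6, $S(q)^2\le\bar\iota\,V(q)$ for admissible $q$.

*Step 1: the filter.* Fix a small $\epsilon>0$ and a value $\alpha_0$. Lemma 7(a) gives an admissible $p$ with $2S(p)-V(p)>(1-\epsilon)\bar\iota$ at $\alpha_0$.

The functional $2S-V$ is concave. It is invariant under the three commuting involutions that send $p_\theta(x,x')$ to $-\overline{p_\theta(x,x')}$, to $-p_\theta(x',x)$ and to $-p_{-\theta}(x,x')$. After averaging, we may assume that $p$ is purely imaginary, antisymmetric and odd in $\theta$.

Let $\chi_2\in C_c^\infty(\mathbb R)$ be real, even and equal to one near zero. With $m=(x+x')/2$ and $z=\theta\cdot(x-x')$, put

$$q_\theta(x,x')=p_\theta\Big(m+\frac{z\theta}2,\,m-\frac{z\theta}2\Big)\Big(1-\chi_2\Big(\frac z\nu\Big)\Big)\chi_2\Big(\frac{|x-x'-z\theta|}\nu\Big).$$

For small $\nu$, this filter is admissible and has the same symmetries. It is flat at scale one, with odd imaginary profiles. Its restrictions to lines converge in $L^2$ to those of $p$ as $\nu\to0$. Since $S^2/V\ge2S-V$, we can fix $\nu$ so that

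$$S(q)\ge c>0,\qquad S(q)^2/V(q)>(1-2\epsilon)\bar\iota\tag{14}$$

for all $\alpha$ in a neighbourhood of $\alpha_0$. In Steps 2 and 3, $\alpha$ lies in this neighbourhood.

*Step 2: the roots.* Let $\omega_\theta$ be the function attached to $q$ in Definition 2. For a large fixed $k$, put $k_0=1$, $q^{(0)}=q$, and

$$k_l=lk,\qquad q^{(l)}_\theta(x,x')=\chi_0(m)\,\omega_\theta\big(k_l(x-x')\big),\qquad l=1,\dots,n.$$

These filters are flat at the scales $k_l$, with the same profiles and symmetries. Scaling and the bound $[\cdot]_1\le C\|\cdot\|_{L^2}$ give

$$S(q^{(l)})=k_l^{-1-2\alpha}S(q),\qquad V(q^{(l)})\le C/k_l.\tag{15}$$

Write $U_q(r)=\int_{\mathbb S}Y_q(\theta,r)\,d\theta$. By the symmetries, each $U_{q^{(l)}}(r)$ is a quadratic form with a real symmetric matrix. Let $r_l$ be a zero of $U_{q^{(l)}}$ nearest to the value of $\widehat s$ at a fixed direction. If there is no zero, let $r_l$ be that value.

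Put $\tau=k_l/T$ and $Z(a)=\tau^{2\alpha}U_{q^{(l)}}(s_0+\tau a)$. By (5), $\mathbb EZ(a)=F(a,\tau)+O(T^{-\gamma})$, where $F$ is smooth and does not depend on $l$. The same holds for the derivative in $a$. Since the profiles are odd and imaginary,

$$F(0,0)=0,\qquad\partial_aF(0,0)=-\frac{h_0S(q)}{2\pi}.$$

Let $a^*(\tau)$ be the smooth curve of zeros of $F$ with $a^*(0)=0$.

By Lemma 3, $Z$, $Z'$ and $Z''$ have variances $O(T^{1-d})$. The inequality $\sup_{[-1,1]}|g|\le\int_{-1}^1(|g|+|g'|)$ then shows that $Z-F(\cdot,0)$ and its derivative tend to zero in probability, uniformly on $[-1,1]$. Thus, with probability tending to one, $Z$ has exactly one zero in a fixed neighbourhood of the origin, and this zero is $o_P(1)$. It corresponds to $r_l$, because $\widehat s-s_0=o_P(1/T)$ by Theorem 1.

We also have $Z(a^*(\tau))=Z(0)-\mathbb EZ(0)+O(T^{-\gamma})+o_P(T^{(1-d)/2})$. The mean value theorem gives

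$$r_l-s_0=\tau a^*(\tau)+\frac{2\pi\,(U_{q^{(l)}}-\mathbb EU_{q^{(l)}})(s_0)}{h_0T^{1+2\alpha}S(q^{(l)})}+O_P(T^{-1-\gamma})+o_P(T^{-(d+1)/2}).$$

*Step 3: extrapolation.* Choose $c_0,\dots,c_n$ with $\sum c_l=1$ and $\sum c_lk_l^j=0$ for $j=2,\dots,n+1$. The latter equations form the Vandermonde system $\sum_{l\ge1}c_ll^j=-c_0k^{-j}$. Hence $c_l=O(k^{-2})$ for $l\ge1$.

The Taylor expansion of $\tau a^*(\tau)$ starts at $\tau^2$, so these weights reduce its contribution to $O(T^{-n-2})$. With $q^*=\sum c_lq^{(l)}/S(q^{(l)})$, we get

$$\sum_lc_lr_l-s_0=\frac{2\pi\,(U_{q^*}-\mathbb EU_{q^*})(s_0)}{h_0T^{1+2\alpha}}+O_P(T^{-1-\gamma})+o_P(T^{-(d+1)/2}).\tag{16}$$

Here $S(q^*)=1$. By (15) and $\alpha<1/2$, we have $V(q^*)^{1/2}\le V(q)^{1/2}/S(q)+O(k^{-1/2})$. So for large $k$, (14) gives

$$1\le\bar\iota\,V(q^*)\le1+4\epsilon.\tag{17}$$

By Lemma 5, the variance of the leading term in (16) is asymptotic to

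$$2\Big(\frac{2\pi}{s_0}\Big)^{d-1}V(q^*)\,T^{-d-1}=\frac{\bar\iota\,V(q^*)}{\mathcal I_0T^{d+1}}.$$

By Lemma 3, its eigenvalues are uniformly $O(T^{-d})$, which is negligible against its standard deviation. Hence it is asymptotically normal.

*Step 4: unknown $\alpha$.* Cover $[1/M,1/2-1/M]$ by finitely many of the neighbourhoods from Step 1. Average the corresponding estimators, using as weights a subordinate continuous partition of unity evaluated at $\widehat\alpha$. By Theorem 1, the result satisfies (16) with a convex combination of the filters $q^*$. Since $S$ is linear and $V$ is convex, (17) still holds.

All estimates above are uniform on $\mathcal F_0$, and the first claim follows. If $\gamma>(d-1)/2$, the remainder in (16) is negligible. The Kolmogorov distance of the normalized error from $N(0,1)$ is then at most $C\epsilon+o(1)$, uniformly. Letting $\epsilon$ tend to zero sufficiently slowly with $T$ proves the second claim. ∎

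## 6. Optimal Estimation of $s$

This section shows that the preceding results for $s$ and $s_0$ cannot be improved. We use the reference model $f_*$ with any admissible $\alpha$, $s\equiv3/2$ and $b(\lambda)=(1+|\lambda|^2)^{-d}$. Its function $h=h(u)\ge0$ is smooth, equals one for $|u|\le1/8$ and vanishes for $|u|\ge1/4$. For large $M$, it satisfies conditions 1–3 of Assumption 1 with $M/2$ in place of $M$.

The next lemma explains the second term in (1): a small change of radius can be absorbed by the nuisance functions.

**Lemma 8.** *For a small $c>0$, there are two densities in $\mathcal F_0$ with the same $\alpha$ and with radii differing by $cT^{-1-\gamma}$, such that the total variation distance between their laws on $TK$ tends to zero.*

*Proof.* The first density is $(f_*)_\Delta$ with $\Delta=cT^{-1-\gamma}$. Put $F(u)=H(u)|u|^{-2\alpha}$ and $g_0(u)=F(u-\Delta)-F(u)$. Then

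$$B_\Delta(t)-B(t)=\int_{\mathbb S}\int e^{i(3/2+u)\theta\cdot t}g_0(u)\,du\,d\theta.$$

On $TK-TK$, this depends only on $\widehat g_0$ on $[-DT,DT]$, where $D=\operatorname{diam}K$. We modify $g_0$ without changing that restriction.

Let $\Xi$ be a real Schwartz function with $\widehat\Xi=1$ on $[-D,D]$, and put $\Xi_T=T\Xi(T\,\cdot)$. For every $j$,

$$|(F*\Xi_T)^{(j)}(u)|\le C_j(|u|+1/T)^{-2\alpha-j}.$$

For $|u|\le1/T$, this follows by differentiating $\Xi_T$. For larger $|u|$, split $F$ smoothly at distance $|u|/2$ from the origin. Differentiate $\Xi_T$ in the inner part and $F$ in the outer part.

Consequently, $g_1=g_0*\Xi_T$ satisfies

$$|g_1^{(j)}(u)|\le C_j\Delta(|u|+1/T)^{-1-2\alpha-j}.\tag{18}$$

It is also $O((T|u|)^{-\ell})$ for $|u|\ge1/3$ and every $\ell$.

Monomials are linearly independent on any interval. So there are real Schwartz functions $\Xi_0,\dots,\Xi_n$ with $\widehat\Xi_j=0$ on $[-D,D]$ and $\Xi_j^{(l)}(0)=\mathbf 1_{\{j=l\}}$ for $l\le n$. Put

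$$g_2(u)=g_1(u)-\sum_{j=0}^ng_1^{(j)}(0)\,T^{-j}\,\Xi_j(Tu).$$

This function obeys the same bounds as $g_1$, and its derivatives up to order $n$ vanish at zero. By (18) and Taylor's formula, the $j$th derivative of $|u|^{2\alpha}g_2(u)$ is $O(\Delta T^{1+j})$ for $j\le n$. By interpolation, its $C^\gamma$ norm is at most $C\Delta T^{1+\gamma}=Cc$.

Use a fixed smooth partition of unity to write $g_2=g_3+g_4+g_5$, with supports in $|u|\le1/8$, in $1/16\le|u|\le1/2$ and in $|u|\ge1/3$. With $r=3/2+u$, modify $f_*$ by adding $r^{1-d}|u|^{2\alpha}g_3$ to $h$ and $r^{1-d}g_4$ to $b$. For small $c$, this gives a second density in $\mathcal F_0$, with radius $3/2$.

On $TK-TK$, the two covariances differ by the contribution $R$ of $g_5$. All derivatives of $R$ are $O(T^{-\infty})$, uniformly on $\mathbb R^d$. Apply the extension principle to $\chi(t/T)\chi(t'/T)R(t-t')$ and use (3). The Hilbert–Schmidt norm tends to zero, and so does the Kullback–Leibler divergence. ∎

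We can now state the main result.

**Theorem 4.** *Let $d\ge2$, $\beta>1$ and $\gamma>0$, let $M$ be sufficiently large, and let Assumption 2 hold.*

*(i) The minimax rate for $s$ on $\mathcal F$ in the uniform norm is $\varepsilon_T$. More precisely,*

$$\sup_{f\in\mathcal F}P_f\big(\|\widehat s-s\|_\infty>C\varepsilon_T\big)\le CT^{-2},\qquad\liminf_{T\to\infty}\inf_{\tilde s}\sup_{f\in\mathcal F}P_f\big(\|\tilde s-s\|_\infty\ge c\varepsilon_T\big)\ge\frac12.$$

*(ii) The minimax rate in probability for $s_0$ on $\mathcal F_0$ is $T^{-(d+1)/2}+T^{-1-\gamma}$.*

*(iii) Let $\gamma\ge1$ and $\gamma>(d-1)/2$. Let $f\in\mathcal F_0$ have $1<s_0<2$ and satisfy Assumption 1 with a constant smaller than $M$. Let $\mathsf L\ge0$ be bounded, continuous, even and non-decreasing on $[0,\infty)$. Then every sequence of estimators $\tilde s_0$ satisfies*

$$\lim_{A\to\infty}\liminf_{T\to\infty}\sup_{|\Delta|\le AT^{-(d+1)/2}}\mathbb E_{f_\Delta}\mathsf L\big(T^{(d+1)/2}(\tilde s_0-s_0-\Delta)\big)\ge\mathbb E\,\mathsf L\big(\zeta/\sqrt{\mathcal I_0}\big),$$

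*where $\Delta$ ranges over constants and $\zeta$ is standard normal. The estimator $\widehat s_0$ attains equality.*

*The estimators $\widehat s$ and $\widehat s_0$ use only $TK\cap\mathbb Z^d$ and do not use $\alpha$. The lower bounds hold even if all of $TK$ is observed and $\alpha$ is known.*

*Proof.* The upper bounds are Theorems 1 and 3. Lemma 8 and the two-point testing bound give the lower bound of order $T^{-1-\gamma}$ in (i) and (ii).

For the other term in (i), choose $m\asymp\eta^{1-d}$ even smooth bumps $\Delta_1,\dots,\Delta_m$ of height $c\eta^\beta$, supported in disjoint pairs of antipodal caps of radius $\eta$. Their $C^\beta$ norms are at most $Cc$, so $(f_*)_{\Delta_j}\in\mathcal F$ for small $c$. The corresponding surfaces, and that of $f_*$, are $c\eta^\beta$ apart.

Since $f_*$ has a smooth $h$, (10) applies to it for any $\gamma$. It gives $\|A_{\Delta_j}\|\le CT\eta^\beta\to0$. It also bounds the Kullback–Leibler divergences from $f_*$ by

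$$Cc^2T^{d+1}\eta^{2\beta+d-1}=Cc^2\log T.$$

For small $c$, this is at most $(\log m)/10$. By [17, Theorem 2.5], every estimator then has error at least $c\eta^\beta/2$ with probability at least $4/5-o(1)$ under one of these models. This proves (i).

For (ii), take $\Delta\equiv cT^{-(d+1)/2}$. By (10), the divergence of $(f_*)_\Delta$ from $f_*$ is at most $Cc^2$. The two-point bound gives the claim.

In (iii), the densities $f_\Delta$ belong to $\mathcal F_0$ for large $T$. By Theorem 2 and Remark 2, they form a locally asymptotically normal family with information $\mathcal I_0$. The inequality is the Hájek–Le Cam local minimax theorem for such families [10, Section II.12]. Equality for $\widehat s_0$ follows from the uniform convergence in Theorem 3. ∎

**Remark 3.** For $d=2,3$ and $\gamma\ge1$, the first term in (1) dominates. For example, a planar singular curve with $\beta=2$ is recovered at the rate $T^{-6/5}(\log T)^{2/5}$.

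**Remark 4.** By the Riesz rearrangement inequality [12, Theorem 3.7], a ball maximizes $\mathcal I_0$ among convex windows of a given volume. For a disc of radius $T$ in the plane, the optimal asymptotic variance in (iii) is

$$\frac{3(1-2\alpha)}{8\alpha^2s_0T^3}.$$

## 7. Conclusion

For the Gaussian fields of Assumption 1 in convex windows, we have found the minimax rate for the singular surface. For an isotropic singularity with sufficiently smooth nuisance functions, we have also found and attained the exact efficiency bound for the radius. In both problems a lattice with a fixed step does as well as a continuous record.

The following questions remain open:

- the optimal rate for $\alpha$ when the surface is unknown, since the rate in Theorem 1 is not claimed to be optimal;
- adaptation to unknown $\beta$ and $\gamma$, and the exact constant in Theorem 4(i);
- non-convex windows, where a line may meet the window in several intervals;
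- memory parameters that depend on the direction, and non-Gaussian fields;
- the finite-sample behaviour of the estimators, which has not been studied here.
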